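# A Sum Instead of a Product: How Doubly-Asynchronous Value Iteration Depends on Actions and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-asynchronous value iteration (DAVI) updates one state at a time, using $m$ sampled actions and one remembered action. Its known complexity bound, like that of value iteration (VI), is proportional to the number of actions $A$ times the horizon $H=1/(1-\gamma)$. We ask whether DAVI has to pay this product. We show that on every MDP with a fixed number of states, DAVI reaches near-optimal values and a near-optimal policy after computing $\tilde O(A+mH)$ look-ahead values, whereas VI can need $\Omega(AH)$. The algorithm is unchanged, and no assumption is made on action gaps or mixing. The bound extends to any number of states, with an overhead that is exponential only in the size of the largest strongly connected component. We also show that the dependence on $A$, $m$ and $H$ is tight up to logarithms. A three-state example, in which DAVI repeatedly finds and discards the optimal action, shows that the logarithms cannot all be removed.

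## 1 Introduction

Value iteration is expensive when there are many actions and the horizon is long. One update computes the look-ahead value
$$L^v(s,a)\doteq r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,v(s')$$
of all $A$ actions, and each of the $S$ states may need on the order of $H\doteq 1/(1-\gamma)$ updates.

Tian, Young and Sutton (2022) introduced *doubly-asynchronous value iteration* to make updates cheaper. DAVI samples a state $s_n$ and a set $\mathcal A_n$ of $m$ actions, and compares them with a best-so-far action $\pi(s_n)$:
$$v(s_n)\leftarrow\max_{a\in\mathcal A_n\cup\{\pi(s_n)\}}L^v(s_n,a).$$
They proved that $\tilde O(SAH)$ look-aheads suffice under uniform sampling. This bound is no better than that of VI, and it is the same for every $m$. In their experiments, however, DAVI was often faster than VI, and the choice of $m$ mattered.

Their analysis counts a contraction only when an optimal action is sampled again. Yet DAVI evaluates its best-so-far action in every update, so the search over actions and the evaluation over the horizon run concurrently. This suggests a question: *do the two costs add rather than multiply?* The difficulty is that the remembered action is best only for the current value estimates. Its policy value can decrease, and a rarely sampled optimal action can be displaced by a common, inferior one within a few iterations.

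Several lines of work address related costs. Modified policy iteration (Puterman and Shin, 1978) and its asynchronous versions (Williams and Baird, 1993) also mix evaluation with improvement, but the standard guarantee is still one contraction per pass through the actions. Methods that solve linear systems avoid polynomial dependence on $H$ altogether (Clarkson, 1995; van den Brand et al., 2021; Graur et al., 2026). We do not improve on those solvers. Our subject is what DAVI achieves with back-ups alone, storing one value and one action per state.

We show that the costs do add when the strongly connected components of the MDP are small and no path crosses many of them. If both quantities are bounded, DAVI with uniform sampling returns an $\epsilon$-optimal policy with probability $1-\delta$ after
$$\tilde O\big(S(A+mH)\big)$$
look-aheads. This includes every MDP with a fixed number of states. With $m=1$, the improvement over the bound of Tian et al., and over the worst case of VI, is a factor $\min\{A,H\}$ up to logarithms. Theorem 2 gives the explicit bound for arbitrary MDPs and sampling distributions, and Section 6 gives lower bounds.

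The closest bounds in form concern randomized policy improvement with exact evaluation. Kalyanakrishnan et al. (2016) give a policy iteration rule that takes $O(\log A)^S$ expected steps. Gärtner et al. (2001) and Milatz (2018) study the Random-Edge simplex rule with few equality constraints. In those processes every switch improves the objective, which fails for DAVI. Our proof borrows two ideas. Measuring progress against random subproblems goes back to Clarkson and Shor (1989). Lemma 2 is a weighted form of the planted second-moment calculation of Mossel et al. (2022).

## 2 Background

Let $(\mathcal S,\mathcal A,r,P,\gamma)$ be a finite MDP with $S$ states, $A$ actions, rewards in $[0,1]$, and discount $\gamma\in[0,1)$. A deterministic policy $\pi$ has value $v_\pi$, the fixed point of the monotone contraction $T_\pi v(s)\doteq L^v(s,\pi(s))$. We write $v^*$ for the optimal value and $\pi^*$ for an optimal policy. A policy is $\epsilon$-optimal if $\|v^*-v_\pi\|\le\epsilon$, where $\|\cdot\|$ is the maximum norm.

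Draw an edge from $s$ to $s'$ whenever $P(s'|s,a)>0$ for some $a$. A *component* is a strongly connected component of this graph. Let $d$ be the largest size of a component, and let $b$ be the largest number of components met by a directed path. Both are at most $S$.

We measure computation in look-aheads, each of which takes $O(S)$ arithmetic operations. For fixed $d$ and $b$, the notation $\tilde O$ hides powers of the logarithms of $S$, $A$, $H$, $1/\delta$ and $\|v^*-v_0\|/\epsilon$.

## 3 Reusing the best-so-far action

DAVI starts from a pair $(v_0,\pi_0)$. Iteration $n$ has three steps.

1. Independently of the past, draw a state $s_n\sim p$ and a set of $m$ actions $\mathcal A_n\sim q(\cdot|s_n)$.
2. If some action in $\mathcal A_n$ has a strictly larger look-ahead than $\pi_n(s_n)$, let $\pi_{n+1}(s_n)$ be a best action in $\mathcal A_n$. Otherwise keep $\pi_n(s_n)$.
3. Set $v_{n+1}(s_n)=L^{v_n}(s_n,\pi_{n+1}(s_n))$. All other states keep their values and actions.

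**Definition 1 (Sampling constants).** Let $\tilde q(s,a)\doteq\mathbb P(s_n=s,\ a\in\mathcal A_n)$, and let $\tilde q(s,V)\doteq\sum_{a\in V}\tilde q(s,a)$ for $V\subseteq\mathcal A$. Let $p_{\min}\doteq\min_s p(s)$ and $q_{\min}\doteq\min_{s,a}\tilde q(s,a)$, and assume $q_{\min}>0$. Let $\kappa\ge1$ be the smallest number such that
$$\mathbb P(s_n=s,\ \mathcal A_n\cap V\neq\emptyset)\ \ge\ \frac1\kappa\min\{p(s),\tilde q(s,V)\}\qquad\text{for all }s,V.\tag{1}$$

We always have $\kappa\le m$, and $\kappa\le2$ when action sets are drawn uniformly (Appendix A).

**Assumption 1 (Initialization).** $v_0\le T_{\pi_0}v_0$.

This covers all three initializations for which Tian et al. prove a rate, including $v_0=0$ with any $\pi_0$.

**Lemma 1 (Monotonicity; Tian et al., 2022).** *Under Assumption 1, for every $n$,*
$$v_n\le v_{n+1},\qquad v_n\le T_{\pi_n}v_n,\qquad v_n\le v_{\pi_n}\le v^*.$$

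*Proof:* See Appendix A. ∎

In particular, Assumption 1 holds again at every iteration, and a bound on $\|v^*-v_n\|$ also bounds the loss of $\pi_n$.

## 4 Convergence on one component

We first analyze a single component whose successors already have accurate values. The run is divided into epochs, and each epoch has a target value. Lemma 4 shows that DAVI passes the target, or finishes, with constant probability. Lemma 5 shows that in passing it, DAVI also passes the optimal values of a substantial share of certain random sub-MDPs. Since values only increase, no sub-MDP is passed twice.

Fix a component $X$ and numbers $0<\xi\le D$ with $\|v^*-v_0\|\le D$. Put $\eta\doteq\xi/(4H)$. We call $X$ *solved* at time $n$ if $v^*-v_n\le\xi$ on $X$. Throughout this section we impose Assumption 1 and the following condition.

**Assumption 2 (Accurate successors).** Every state $s\notin X$ that receives an edge from $X$ satisfies $v^*(s)-v_0(s)\le\eta/(dH)$.

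By Lemma 1, this condition persists, and a solved component stays solved.

**Definition 2 (Value of an action set).** For $u\in\mathbb R^X$, let $\bar L^u$ be the look-ahead computed with $u$ on $X$ and $v^*$ outside $X$. For a policy $\sigma:X\to\mathcal A$, let $u_\sigma$ be the solution of $u(s)=\bar L^u(s,\sigma(s))$, $s\in X$. Identify $\sigma$ with its set of state-action pairs. For $R\subseteq X\times\mathcal A$, define
$$F(R)\doteq\max_{\sigma\subseteq R}\sum_{s\in X}u_\sigma(s),\qquad f_n\doteq\sum_{s\in X}v_n(s),$$
with $F(R)=-\infty$ if $R$ contains no policy.

The function $F$ is increasing under inclusion, and $f_n$ is nondecreasing. On $X$ we have $u_\sigma\le v^*$, with equality for $\sigma=\pi^*$. In this section, policies are restricted to $X$. For $s\in X$, Lemma 1 and Assumption 2 give
$$L^{v_n}(s,a)\le\bar L^{v_n}(s,a)\le L^{v_n}(s,a)+\frac{\eta}{dH}.\tag{2}$$
Hence $v_n(s)\le\bar L^{v_n}(s,\pi_n(s))$ on $X$. Iterating this inequality yields $v_n\le u_{\pi_n}$ on $X$, so
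$$f_n\le F(\pi_n).\tag{3}$$

Suppose that $e\doteq\max_{s\in X}(u_\sigma(s)-v_n(s))$ is nonnegative and is attained at $s$. Then $\bar L^{v_n}(s,\sigma(s))\ge u_\sigma(s)-\gamma e=v_n(s)+e/H$. By (2),
$$L^{v_n}(s,\sigma(s))-v_n(s)\ge\frac eH-\frac{\eta}{dH}.\tag{4}$$

**Definition 3 (Challengers).** For $s\in X$, list the actions with $L^{v_n}(s,a)>L^{v_n}(s,\pi_n(s))$ in decreasing order of look-ahead, breaking ties by a fixed rule. The set of *challengers* $V_n(s)$ is the shortest prefix of this list with $\tilde q(s,V_n(s))\ge p(s)$. If no prefix has this property, $V_n(s)$ is the whole list. Define
$$w_n\doteq F\big(\{(s,a):s\in X,\ a\notin V_n(s)\}\big).$$

The best-so-far action is never a challenger, so $w_n\ge f_n$ by (3). Since $\tilde q(s,a)\le p(s)$ for every $a$, we have $\tilde q(s,V_n(s))\le2p(s)$. Sampling a challenger forces a switch, so (1) gives
$$\mathbb P\big(\pi_{n+1}(s)\ne\pi_n(s)\mid\mathcal F_n\big)\ge\frac{\tilde q(s,V_n(s))}{2\kappa},\tag{5}$$
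where $\mathcal F_n$ is the history before iteration $n$.

**Definition 4 (Epoch and target).** Let
$$J\doteq\Big\lceil\log_2\frac1{q_{\min}}\Big\rceil,\qquad B\doteq2^J,\qquad W\doteq B+\Big\lceil\frac{4\kappa dH}{p_{\min}}\ln\frac{12dD}{\eta}\Big\rceil.$$
An *epoch* consists of $W+B$ iterations. When analyzing an epoch, we condition on the preceding history and number its iterations from $0$. Let $N$ be uniform on $\{0,\dots,W-1\}$ and independent of the run. The *target* $y$ is a median of $w_N$, so that
$$\mathbb P(w_N\ge y)\ge\tfrac12,\qquad\mathbb P(w_N\le y)\ge\tfrac12.$$

The median is taken over both $N$ and the run. Thus $y$ is a fixed number at the start of the epoch, and $f_0\le y\le f_0+dD$.

**Definition 5 (Random sub-MDPs).** Let $K\doteq32\kappa$. For $j\in\{0,\dots,J\}^X$, let $R_j$ be a random subset of $X\times\mathcal A$, independent of the run and of $N$. It contains each pair independently with probability
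$$\rho_j(s,a)\doteq\frac1K\min\{1,\,2^{j(s)}\tilde q(s,a)\}.$$
For an interval $I\subseteq\mathbb R$, define $\mu(I)\doteq\sum_j\mathbb P(F(R_j)\in I)$.

The measure $\mu$ is the same in every epoch, and its total mass is at most $(J+1)^d$.

**Lemma 2 (Planting a policy).** *Let $R\subseteq X\times\mathcal A$ contain each pair independently with probability $\rho(s,a)>0$. Let $\pi$ be a random policy and $\mathcal E$ an event, jointly independent of $R$. Suppose that every set $G$ of pairs with distinct states satisfies*
$$\mathbb P(\mathcal E,\ G\subseteq\pi)\le\prod_{(s,a)\in G}K\rho(s,a).\tag{6}$$
*Then, for every family $\mathcal B$ of subsets of $X\times\mathcal A$,*
$$\mathbb P(\mathcal E,\ R\cup\pi\in\mathcal B)^2\le(1+K)^d\,\mathbb P(\mathcal E)\,\mathbb P(R\in\mathcal B).$$

*Proof:* See Appendix A. ∎

**Lemma 3 (Drift).** *Given $\mathcal F_n$, with probability at least $p_{\min}/\kappa$,*
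$$f_{n+1}-f_n\ge\frac{w_n-\eta-f_n}{dH}.$$

*Proof:* Let $\sigma$ be a policy that uses no challenger and attains $w_n$. Then $\max_X(u_\sigma-v_n)\ge(w_n-f_n)/d\ge0$. By (4), some $s\in X$ satisfies
$$L^{v_n}(s,\sigma(s))-v_n(s)\ge\frac{w_n-\eta-f_n}{dH}.$$
It therefore suffices to update $s$ with an action whose look-ahead is at least that of $\sigma(s)$.

If $V_n(s)$ is the whole list in Definition 3, then $\pi_n(s)$ is such an action, and $s$ is updated with probability $p(s)$. Otherwise every challenger is such an action and $\tilde q(s,V_n(s))\ge p(s)$. By (1), a challenger is then sampled at $s$ with probability at least $p(s)/\kappa$. ∎

**Lemma 4 (Passing the target).** *With probability at least $1/8$, at the end of the epoch either $X$ is solved or $f_{W+B}>y$.*

*Proof:* Define
$$C_n\doteq|\{i<n:w_i\ge y\}|,\qquad Z_n\doteq\max\{y-\eta-f_n,0\},\qquad\lambda\doteq\frac{p_{\min}}{\kappa dH}.$$
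Since $C_W\le W$ and $\mathbb E[C_W]\ge W/2$, we have $\mathbb P(C_W\ge W/4)\ge1/3$.

The sequence $Z_n$ is nonincreasing. Whenever $w_n\ge y$, Lemma 3 gives $\mathbb E[Z_{n+1}|\mathcal F_n]\le(1-\lambda)Z_n$. Hence $e^{\lambda C_n}Z_n$ is a nonnegative supermartingale with initial value at most $dD$. By Markov's inequality,
$$\mathbb P(C_W\ge W/4,\ Z_W\ge\eta)\le\frac{dD}{\eta}e^{-\lambda W/4}\le\frac1{12}.$$
It follows that $f_W>y-2\eta$ with probability at least $1/3-1/12=1/4$.

Suppose this happens and $X$ is unsolved at time $W$. Applying (4) to $\pi^*$ gives a pair $(s,a)$ with $s\in X$ and
$$L^{v_W}(s,a)-v_W(s)>\frac\xi H-\frac{\eta}{dH}\ge3\eta.$$
Given $\mathcal F_W$, this pair is sampled in the remaining $B$ iterations with probability at least $1-e^{-Bq_{\min}}\ge1/2$. Its look-ahead cannot decrease in the meantime. Sampling it therefore gives $f_{W+B}\ge f_W+3\eta>y$. ∎

**Lemma 5 (Mass below the target).** $\mu([f_0,y])\ge\beta\doteq\frac14(300\kappa)^{-d}$.

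*Proof:* Assign an age to the best-so-far action at each $s\in X$. Set $\alpha_0(s)=B$ and
$$\alpha_{n+1}(s)=\begin{cases}1&\text{if }\pi_{n+1}(s)\ne\pi_n(s),\\ \min\{\alpha_n(s)+1,B\}&\text{otherwise.}\end{cases}$$
If $\alpha_n(s)<B$, then the pair $(s,\pi_n(s))$ was sampled in iteration $n-\alpha_n(s)$ of the current epoch.

We first show that an old action typically has few challengers. By (5),
$$\mathbb E[\alpha_{n+1}(s)\mid\mathcal F_n]\le\alpha_n(s)+1-\frac{\alpha_n(s)\,\tilde q(s,V_n(s))}{2\kappa}.$$
Take expectations and sum over $n<W$. Since $\alpha_0(s)=B\le W$ and $\alpha_W(s)\ge0$,
$$\mathbb E\big[\alpha_N(s)\,\tilde q(s,V_N(s))\big]\le2\kappa\,\frac{B+W}{W}\le4\kappa.\tag{7}$$

Define
$$\hat\jmath(s)\doteq\lceil\log_2\alpha_N(s)\rceil,\qquad\Sigma\doteq\sum_{s\in X}\sum_{a\in V_N(s)}\rho_{\hat\jmath}(s,a).$$
Because $2^{\hat\jmath(s)}\le2\alpha_N(s)$, inequality (7) gives $\mathbb E[\Sigma]\le8\kappa d/K=d/4$. Thus $\mathbb P(\Sigma>d)\le1/4$, and the disjoint events
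$$\mathcal E_j\doteq\{\hat\jmath=j,\ w_N\le y,\ \Sigma\le d\}$$
satisfy
$$\sum_j\mathbb P(\mathcal E_j)\ge\tfrac12-\tfrac14=\tfrac14.\tag{8}$$

Next, fix $j$. We verify (6) for $\mathcal E_j$, $\pi_N$ and $\rho_j$. A pair of $G$ with $2^{j(s)}\tilde q(s,a)\ge1$ contributes a factor $1$ to the right side, so we may remove it from $G$. Each remaining pair has $2^{j(s)}<1/q_{\min}\le B$. On the event $\mathcal E_j\cap\{G\subseteq\pi_N\}$, that pair was therefore sampled in this epoch, in one of the $2^{j(s)}$ iterations before $N$.

Pairs with distinct states are sampled in distinct iterations, and the samples are independent given $N$. A union bound over the choices of these iterations gives
$$\mathbb P(\mathcal E_j,\ G\subseteq\pi_N)\le\prod_{(s,a)\in G}2^{j(s)}\tilde q(s,a),$$
which is (6).

Finally, we plant $\pi_N$ in $R_j$. We have $1-\rho\ge3^{-\rho}$ for $0\le\rho\le1/32$. Given any outcome in $\mathcal E_j$, the set $R_j$ thus contains no challenger of time $N$ with probability at least $3^{-\Sigma}\ge3^{-d}$. In that case $R_j\cup\pi_N$ contains no challenger either, and (3) gives
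$$f_0\le f_N\le F(\pi_N)\le F(R_j\cup\pi_N)\le w_N\le y.$$
Apply Lemma 2 with $\mathcal B=\{R:F(R)\in[f_0,y]\}$ to obtain
$$\mathbb P\big(F(R_j)\in[f_0,y]\big)\ge\frac{\mathbb P(\mathcal E_j)}{(9(1+K))^d}.$$
Sum over $j$, and use (8) and $9(1+K)\le300\kappa$. ∎

**Theorem 1 (Convergence on a component).** *Let $\Lambda\doteq300\kappa\log_2(4/q_{\min})$. Under Assumptions 1 and 2, the expected number of epochs that begin with $X$ unsolved is at most $32\Lambda^d$.*

*Proof:* Let $\Psi_n\doteq\mu([f_n,\infty))$ while $X$ is unsolved, and let $\Psi_n\doteq0$ afterwards. This quantity is nonnegative, nonincreasing, and initially at most $(J+1)^d$.

Consider an epoch that begins with $X$ unsolved. On the event of Lemma 4, $\Psi$ decreases by at least $\mu([f_0,y])$, which is at least $\beta$ by Lemma 5. Its conditional expected decrease over the epoch is thus at least $\beta/8$. Summing over epochs, the expected number of such epochs is at most
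$$\frac{8(J+1)^d}{\beta}=32\big(300\kappa(J+1)\big)^d\le32\Lambda^d.\qquad∎$$

**Remark:** The proof does not require DAVI to hold any policy long enough to evaluate it. The policy may change at almost every update. Frequent changes make the policy more random, and (6) turns this randomness into progress.

## 5 Convergence rate

We now apply Theorem 1 to the components in order, beginning with those that have no outgoing edges.

**Theorem 2 (Additive convergence rate of DAVI).** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds. Let $D=\|v^*-v_0\|$, $\epsilon\in(0,D)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\|v^*-v_{\pi_n}\|\le\|v^*-v_n\|\le\epsilon$$
*for every*
$$n\ \ge\ C\,b\,\Lambda^d\ln\frac{2S}{\delta}\left(\frac1{q_{\min}}+\frac{\kappa dH}{p_{\min}}\Big(\ln\frac D\epsilon+b\ln(2dH)\Big)\right).\tag{9}$$

*Proof:* Define the height of a component as the largest number of components met by a path that starts in it. Heights lie in $\{1,\dots,b\}$, and an edge that leaves a component enters one of smaller height. Give each component of height $i$ the accuracy
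$$\xi_i\doteq\epsilon\,(4dH^2)^{i-b}.$$
Once all lower components are solved, their errors are at most $\xi_i/(4dH^2)$. This is Assumption 2 for every component of height $i$.

Divide the run into $b$ stages. Stage $i$ consists of $\lceil\log_2(S/\delta)\rceil$ blocks, each of $\lceil64\Lambda^d\rceil$ epochs with accuracy $\xi_i$. Suppose all lower components are solved when stage $i$ begins. By Theorem 1 and Markov's inequality, each block leaves a given component of height $i$ unsolved with conditional probability at most $1/2$. The whole stage does so with probability at most $\delta/S$.

There are at most $S$ components, so all stages succeed with probability at least $1-\delta$. The error is then at most $\epsilon$ at every state. Lemma 1 preserves this bound and transfers it to the policy.

Every epoch has length at most
$$\frac4{q_{\min}}+1+\frac{4\kappa dH}{p_{\min}}\Big(\ln\frac{12D}{\epsilon}+b\ln(4dH^2)\Big).$$
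Multiplying by the number of epochs gives (9). ∎

**Remark:** Stages and epochs belong only to the analysis. The updates of DAVI use no knowledge of the components. The $\tilde O(H/q_{\min})$ bound of Tian et al. holds for the same run, so one may take the smaller of the two bounds.

**Corollary 1 (Computational complexity).** *Under uniform sampling of states and action sets, DAVI obtains $\epsilon$-accurate values and an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$O\left(b\Big(600\log_2\frac{4SA}{m}\Big)^{d}\ln\frac{2S}\delta\cdot S\Big[A+m\,dH\Big(\ln\frac D\epsilon+b\ln(2dH)\Big)\Big]\right)$$
*look-aheads. For fixed $d$ and $b$, this is $\tilde O(S(A+mH))$.*

*Proof:* Substitute $p_{\min}=1/S$, $q_{\min}=m/(SA)$ and $\kappa\le2$ into (9). Each iteration computes at most $m+1\le2m$ look-aheads. ∎

Table 1 compares the bounds. The lower bounds in it come from Section 6.1.

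**Table 1:** Worst-case look-aheads for $\epsilon$-accurate values, with uniform sampling and fixed $d$ and $b$.

| Algorithm | Look-aheads | Source of upper bound |
|---|---|---|
| VI | $\tilde\Theta(SAH)$ | Contraction |
| Asynchronous VI | $\tilde\Theta(SAH)$ | Tian et al. (2022) |
| DAVI, previous bound | $\tilde O(SAH)$ | Tian et al. (2022) |
| DAVI | $\tilde\Theta(S(A+mH))$ | Corollary 1 |

When $mH\le A$, the entire run of DAVI costs as much as a polylogarithmic number of VI sweeps. The components may also grow with the problem. If $d=o(\log(SA)/\log\log(SA))$, the factor $\Lambda^d$ is $(SA)^{o(1)}$.

## 6 Lower bounds

All examples use uniform sampling and $v_0=0$.

### 6.1 Single-state example

Consider one absorbing state, with $0<\gamma<1$. One action has reward $1$, the others have reward $0$, and $\pi_0$ selects an action of reward $0$. After $i$ back-ups of the rewarding action, the error is $\gamma^iH$. Reaching accuracy $\epsilon<H$ therefore takes
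$$\ell\doteq\left\lceil\frac{\ln(H/\epsilon)}{\ln(1/\gamma)}\right\rceil\ge(H-1)\ln\frac H\epsilon$$
such back-ups. VI and Asynchronous VI use $A\ell$ look-aheads.

DAVI first samples the rewarding action after $A/m$ iterations in expectation, and then needs $\ell-1$ more. At $m+1$ look-aheads per iteration, its expected cost is
$$(m+1)\Big(\frac Am+\ell-1\Big)=\Theta(A+m\ell).\tag{10}$$
With $S$ disjoint copies, a given copy receives a fraction $1/S$ of the updates. This gives the lower bounds in Table 1, with $d=b=1$.

The re-evaluation of the best-so-far action is essential. Suppose we keep only a running maximum of values, in the manner of Zeng et al. (2020):
$$v(s_n)\leftarrow\max\Big\{v(s_n),\ \max_{a\in\mathcal A_n}L^v(s_n,a)\Big\}.$$
The value now changes only when the rewarding action is sampled. The expected cost is $A\ell$ for every $m$.

### 6.2 Multi-state examples

Equation (10) might suggest that $O(A/m+H\ln(D/\epsilon))$ iterations suffice whenever $S$ is fixed. This already fails with three states.

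**Theorem 3 (An unbounded extra factor is necessary).** *Let $k\ge12$ be an integer, $A\ge(216k^2)^k$, $\gamma\ge3/4$ and $m=1$. There are a deterministic three-state MDP with $A$ actions, a state $x$, and an initial policy such that*
$$\mathbb E[v_{\pi_n}(x)]\le\tfrac12v^*(x)\qquad\text{for all }n\le kH/48.$$

*Proof:* The states are $x,z_0,z_1$. Every action at $z_0$ or $z_1$ has reward $0$ and leads to $x$. Each action at $x$ has a grade $g\in\{1,\dots,k\}$. It earns $g/k$ and leads to $z_{g\bmod2}$. Thus $v^*(x)=1/(1-\gamma^2)\ge H/2$.

Put $M=216k^2$. For $g\ge2$ there are $M^{k-g}$ actions of grade $g$. All other actions, including $\pi_0(x)$, have grade $1$. If $\nu_g$ is the fraction of actions of grade $g$, then $\nu_1\ge1/2$ and $\nu_g/\nu_{g-1}\le1/M$.

Let $g_n$ be the grade of $\pi_n(x)$, and define
$$\Delta_n\doteq\frac{g_n}k-(1-\gamma^2)v_n(x)=\frac{v_{\pi_n}(x)-v_n(x)}{v^*(x)}\in[0,1].$$
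Lemma 1 gives $v_n(z_i)\le\gamma v_n(x)$. An update at $x$ therefore satisfies $v_{n+1}(x)\le g_{n+1}/k+\gamma^2v_n(x)$. Rearranging and using $\gamma^2>1/2$, we obtain
$$v_{n+1}(x)-v_n(x)\le2\Delta_{n+1}.\tag{11}$$
This also holds when $x$ is not updated.

Call time $n$ *fast* if $\Delta_n\ge2/k$. Suppose $n$ is fast, and write $g=g_n\ge2$ and $c=v_n(x)$. Consider the following four iterations.

1. Update $z_{g\bmod2}$. Its value becomes $\gamma c$.
2. Update $x$ with a sampled action of grade $1$. The policy is unchanged, and the value becomes $c'=g/k+\gamma^2c\ge c+2/k$.
3. Update $z_{(g-1)\bmod2}$. Its value becomes $\gamma c'$.
4. Update $x$ with a sampled action of grade $g-1$. Its look-ahead is $(g-1)/k+\gamma^2c'>g/k+\gamma^2c$, so DAVI switches to it.

This sequence has probability $3^{-4}\nu_1\nu_{g-1}\ge\nu_{g-1}/162$.

Now suppose time $n$ is fast with grade $g$, and let $t<n$ be the last iteration that changed the grade. Iteration $t$ sampled grade $g$ at $x$, which has probability $\nu_g/3$. Since $\Delta$ cannot increase while the grade is fixed, all times $t+1,\dots,n$ are fast. The sequence above must therefore have failed in each consecutive block of four iterations since time $t+1$. Hence
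$$\mathbb P(n\text{ is fast},\ g_n=g)\le\sum_{t<n}\frac{\nu_g}3\Big(1-\frac{\nu_{g-1}}{162}\Big)^{\lfloor(n-t-1)/4\rfloor}\le\frac{216\,\nu_g}{\nu_{g-1}}\le\frac1{k^2}.$$

Summing over $g$ gives $\mathbb P(n\text{ is fast})\le1/k$, and so $\mathbb E[\Delta_n]\le3/k$ for every $n$. By (11), $\mathbb E[v_n(x)]\le6n/k$. For $n\le kH/48$, we conclude that
$$\mathbb E[v_{\pi_n}(x)]\le\frac{6n}k+\frac3k\,v^*(x)\le\frac H8+\frac14v^*(x)\le\frac12v^*(x).\qquad∎$$

We may choose $k$ of order $\log A/\log\log A$. Take $H=A$ and $\epsilon=D/4$, where $D=v^*(x)$. By Markov's inequality, the policy fails to be $\epsilon$-optimal with probability at least $1/3$ after $\Omega\big((A+H)\log A/\log\log A\big)$ iterations.

Some dependence on the structure of the MDP is also necessary. Take a path of $S=\lfloor H\rfloor\ge2$ states whose last state is absorbing with reward $1$. At every other state, one action advances and the rest stay in place, all with reward $0$. Let $\pi_0$ stay in place. A state other than the last acquires positive value only when its advancing action is sampled after its successor has positive value. The first state has optimal value $\gamma^{S-1}H\ge H/e$, but its estimate remains $0$ for at least $(S-1)/q_{\min}$ iterations in expectation. Here $d=1$ and $b=S$, so the factor $b$ multiplying $1/q_{\min}$ in (9) is needed.

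### 6.3 Discussion

Tian et al. suggested from their experiments that each domain has an ideal subset size. For fixed $d$ and $b$, Table 1 settles the worst-case version of this question up to logarithms. Every $m\le\max\{1,A/H\}$ is optimal, and beyond that range the cost grows linearly in $m$.

For $\ell>1$, the exact cost (10) is minimized near $m=\sqrt{A/(\ell-1)}$. Their random MDP has $1000$ actions and an effective horizon of $10$, for which this expression is of order $10$. That was also the best subset size they tested. The agreement is only suggestive, since Theorem 2 is not informative for a component of $100$ states.

## 7 Conclusion

DAVI searches for better actions and evaluates the ones it holds in the same updates. We have shown that this turns the product of the number of actions and the horizon into a sum, up to logarithms, whenever $d$ and $b$ are bounded. The gain holds even though DAVI can discard an optimal action many times.

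We have not determined the correct overhead. For a fixed number of states, our upper bound contains $(\log A)^d$, while Theorem 3 forces only $\log A/\log\log A$. When improving actions are sampled very rarely, DAVI resembles the Random-Edge simplex rule, which takes superpolynomially many steps on some undiscounted MDPs (Friedmann et al., 2011). We therefore expect that the dependence on $d$ cannot be made polynomial, but we have not proved this. It also remains open which conditions on a large component give an additive bound with moderate constants.

## Appendix A: Auxiliary proofs

**Bounds on $\kappa$.** We have
$$\tilde q(s,V)=\mathbb E\big[|\mathcal A_n\cap V|\,\mathbf 1\{s_n=s\}\big]\le m\,\mathbb P(s_n=s,\ \mathcal A_n\cap V\ne\emptyset),$$
so $\kappa\le m$. For uniform action sets, put $t=m|V|/A=\tilde q(s,V)/p(s)$. Given $s_n=s$, the sample misses $V$ with probability at most $(1-|V|/A)^m\le e^{-t}$. Since $1-e^{-t}\ge\frac12\min\{1,t\}$, we get $\kappa\le2$. ∎

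**Proof of Lemma 1.** Suppose $v_n\le T_{\pi_n}v_n$. Step 2 of DAVI gives $T_{\pi_n}v_n\le T_{\pi_{n+1}}v_n$. Each coordinate of $v_{n+1}$ equals the corresponding coordinate of either $v_n$ or $T_{\pi_{n+1}}v_n$. Therefore
$$v_n\le v_{n+1}\le T_{\pi_{n+1}}v_n\le T_{\pi_{n+1}}v_{n+1}.$$
This proves the first two claims by induction. Applying $T_{\pi_n}$ repeatedly to $v_n\le T_{\pi_n}v_n$ gives $v_n\le v_{\pi_n}\le v^*$. ∎

**Proof of Lemma 2.** Write $\rho(G)\doteq\prod_{(s,a)\in G}\rho(s,a)$ and $\omega(\sigma)\doteq\mathbb P(\mathcal E,\ \pi=\sigma)$. For a fixed policy $\sigma$, the law of $R\cup\sigma$ is the law of $R$ conditioned on $\sigma\subseteq R$. Hence
$$\mathbb P(\mathcal E,\ R\cup\pi\in\mathcal B)=\mathbb E\big[h(R)\,\mathbf 1\{R\in\mathcal B\}\big],\qquad h(R)\doteq\sum_\sigma\omega(\sigma)\frac{\mathbf 1\{\sigma\subseteq R\}}{\rho(\sigma)}.$$
Expand the square and group the terms by $G=\sigma\cap\sigma'$. By (6),
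$$\mathbb E[h(R)^2]=\sum_{\sigma,\sigma'}\frac{\omega(\sigma)\omega(\sigma')}{\rho(\sigma\cap\sigma')}\le\sum_\sigma\omega(\sigma)\sum_{G\subseteq\sigma}\frac{\mathbb P(\mathcal E,\ G\subseteq\pi)}{\rho(G)}\le\sum_\sigma\omega(\sigma)\sum_{G\subseteq\sigma}K^{|G|}.$$
The last expression is at most $\mathbb P(\mathcal E)(1+K)^d$. The Cauchy–Schwarz inequality completes the proof. ∎
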